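# Three Landmarks with Their Own Fourier Posteriors Keep a Constant Fraction of the Kernel Margin, and Two May Not

Claude

*Autonomous unpublished manuscript*

## Abstract

The landmarks method of Letarte et al. (2019) describes an example by its similarities to a few training points, each carrying its own posterior over Fourier frequencies. We determine how compact this representation can be when the posteriors are chosen freely. In any finite subset of $\mathbb R^d$, three landmarks reproduce exactly, on that set, every unit-norm predictor of every normalized shift-invariant kernel, with weights bounded by a universal constant. Two landmarks are not enough: there are training sets with kernel margin $10^{-4}$ on which the best margin of two training-point landmarks is arbitrarily small. The same construction shows that, at kernel margin $\gamma$, training-point landmarks that share one learned posterior may have to number $\Omega(1/\gamma)$. With $m$ i.i.d. landmarks, the reproduction is exact outside a set of expected probability at most $3/(m+1)$, and this order is optimal.

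## 1 INTRODUCTION

A kernel machine predicts by comparing its input with stored examples, and it is natural to ask how many must be stored. For a fixed kernel, the answer depends on the margin $\gamma$. Order $1/\gamma^2$ support vectors are sufficient and, in the worst case, necessary (Cotter et al., 2013). If the stored examples, or *landmarks*, are drawn at random, $O(1/(\varepsilon\gamma^2))$ of them give error $\varepsilon$ (Balcan et al., 2006). The guarantees for general similarity functions (Balcan et al., 2008), and for learned transformations of them (Kar and Jain, 2011), also need more landmarks as the margin shrinks.

Letarte et al. (2019) add another degree of freedom. They treat the spectral distribution behind random Fourier features (Rahimi and Recht, 2007) as a prior, and learn a separate posterior at each landmark. In their experiments this usually improves on the fixed kernel with the same landmarks. Gautheron et al. (2019) obtain further savings by boosting. To our knowledge, no result says how large the savings can be.

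We answer this question for landmarks taken from the training set, with a linear predictor on top.

- **Three landmarks always suffice** to keep a constant fraction of the margin of any shift-invariant kernel, whatever the dimension, the sample size and the margin. If one point may serve twice, the fraction is at least $1/4$.
- **Two landmarks do not.** Their margin can be arbitrarily small while the kernel margin stays constant.
- **The gain requires separate posteriors.** A single learned kernel, as produced by the second strategy of Letarte et al. or by Sinha and Duchi (2016), can require $\Omega(1/\gamma)$ landmarks to keep any margin that depends on $\gamma$ alone.

These statements concern what the representation can express. The lower bounds hold for all posteriors, hence for all ways of learning them. The upper bounds use posteriors built from the target predictor, and we do not claim that the closed-form pseudo-posterior of Letarte et al. attains them.

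The construction rests on one observation. A landmark fixes the phase of each cosine, and a posterior can only give that cosine a nonnegative weight. On a bounded set, however, a frequency can be exchanged for nearby ones at which the phases are more favorable.

Section 2 fixes the notation, Section 3 gives the construction, and Section 4 proves the lower bounds. Three technical lemmas are proved in the supplementary material.

## 2 LANDMARKS AND FOURIER POSTERIORS

**Problem setting.** A probability distribution $p$ on $\mathbb R^d$ defines the kernel $k_p(\delta)=\mathbb E_{\omega\sim p}\cos(\omega\cdot\delta)$. By Bochner's theorem, every real continuous shift-invariant kernel with $k(0)=1$ has this form. The RBF kernel of bandwidth $\sigma$ corresponds to $p=\mathcal N(0,\sigma^{-2}I)$. The unit ball $\mathcal B_p$ of the reproducing kernel Hilbert space consists of the functions

$$f(x)=\operatorname{Re}\,\mathbb E_{\omega\sim p}\big[c(\omega)e^{i\omega\cdot x}\big],\qquad \mathbb E_{\omega\sim p}|c(\omega)|^2\le1. \tag{1}$$

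A finite training set $S\subset\mathbb R^d\times\{-1,1\}$ has *kernel margin* $\gamma$ if there are $p$ and $f\in\mathcal B_p$ with $yf(x)\ge\gamma$ for all $(x,y)\in S$.

**Landmark predictors.** Given landmarks $x_1,\dots,x_m$ and distributions $q_1,\dots,q_m$, called posteriors, a *landmark predictor* is a function

$$g(x)=b+\sum_{l=1}^m w_l\,k_{q_l}(x-x_l). \tag{2}$$

It has *margin* $\mu$ on $S$ if $\|w\|_1\le1$ and $yg(x)\ge\mu$ for all $(x,y)\in S$. Normalizing by $\|w\|_2$, as a linear SVM does, changes the best margin by a factor of at most $\sqrt m$. Our upper bounds use $b=0$, and our lower bounds allow any $b$.

## 3 REPRODUCING A KERNEL MACHINE WITH THREE LANDMARKS

Let $v$ be a unit vector and let $x_1,x_2$ satisfy $\Delta:=v\cdot(x_2-x_1)>0$. Put

$$t(x):=\frac{v\cdot(x-x_1)}{\Delta},\qquad t_l:=t(x_l),\qquad z_l(\omega):=e^{-i\omega\cdot x_l},$$

so that $t_1=0$ and $t_2=1$. Shifting a frequency along $v$ gives

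$$e^{i(\omega+\eta v/\Delta)\cdot(x-x_l)}=e^{i\omega\cdot x}\,z_l(\omega)\,e^{i\eta(t(x)-t_l)}. \tag{3}$$

To reproduce the function of Equation (1), it is therefore enough to write each constant $c(\omega)$ as a combination of the functions $t\mapsto z_le^{i\eta(t-t_l)}$, where the coefficients attached to one landmark all have the same sign.

### 3.1 A Closed Form with a Repeated Landmark

When one point is used twice, the combination is explicit.

**Proposition 1.** *For every $p$ and $f\in\mathcal B_p$, there is a landmark predictor with landmarks $x_1,x_1,x_2$ and $\|w\|_1\le4$ that equals $f$ on the slab $\{x:0\le t(x)\le1\}$.*

*Proof.* Fix $\omega$ and write $c=z_1(\alpha+i\beta)$ with $\alpha,\beta$ real. Choose $\eta\in[0,2\pi)$ such that $|\beta|z_2e^{-i\eta}=i\beta z_1$, taking $\eta=0$ if $\beta=0$. For $0\le t\le1$, the Fourier series of $|\sin|$ gives

$$i(1-e^{i\eta t})=2|\sin(\eta t/2)|\,e^{i\eta t/2}=\frac4\pi\sum_{j\in\mathbb Z}\frac{e^{i(j+1/2)\eta t}}{1-4j^2}.$$

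Hence

$$c=|\beta|\,z_2e^{i\eta(t-1)}+\alpha z_1+\frac{4\beta}{\pi}\sum_{j\in\mathbb Z}\frac{z_1e^{i(j+1/2)\eta t}}{1-4j^2}.$$

The coefficient of $z_2$ is nonnegative and those of $z_1$ are real. Their absolute values sum to $|\alpha|+(1+8/\pi)|\beta|\le4|c|$.

Multiply by $e^{i\omega\cdot x}$, apply Equation (3), average over $p$ and take real parts. The terms at $x_2$, the positive terms at $x_1$ and the negative terms at $x_1$ define three measures on frequencies, of total mass at most $4\,\mathbb E|c|\le4$. Normalizing them gives the posteriors. ∎

### 3.2 Distinct Landmarks

Now let $x_3$ satisfy $t_3\in[0,1]$, and define

$$\rho:=\operatorname{dist}\big(t_3,\{0,\tfrac12,1\}\big),\qquad Z:=\Big\{x:\operatorname{dist}\big(t(x),\{0,\tfrac12,1\}\big)\le\rho\Big\}.$$

The next theorem removes the repetition. It also controls the KL term of the PAC-Bayesian bounds of Letarte et al. (2019): for an RBF prior, this term is bounded by a universal constant once $\rho\Delta\ge\sigma$.

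**Theorem 2.** *There is a universal constant $C$ such that the following holds whenever $\rho>0$. For every $p$ and $f\in\mathcal B_p$, some landmark predictor with landmarks $x_1,x_2,x_3$, positive weights and $\|w\|_1\le C$ equals $f$ on $Z$. If $p=\mathcal N(0,\sigma^{-2}I)$, its posteriors satisfy*

$$\mathrm{KL}(q_l\|p)\le C\Big(1+\frac{\sigma^2}{\rho^2\Delta^2}\Big),\qquad l=1,2,3.$$

*Proof.* Let $\lambda(\eta)$ be the probability density proportional to $\operatorname{sinc}^4(\rho\eta/4)$, where $\operatorname{sinc}u=\sin(u)/u$. For each triple $z$ of unit complex numbers, Lemma 7 of the supplementary material provides a set $E\subset\mathbb R$ and a function $\nu:\mathbb R\to\mathbb C$ such that, for a universal $C_0$,

$$|\nu|\le C_0\lambda\mathbf 1_E,\qquad \int\nu(\eta)e^{i\eta t(x)}d\eta=1\quad\text{for all }x\in Z. \tag{4}$$

Moreover, for $\eta\in E$, the triangle with vertices $z_le^{-i\eta t_l}$ contains the disc of radius $1/16$ around the origin.

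To make these choices measurable, split the triples into finitely many Borel cells on which each coordinate varies by at most $1/32$. Use one pair $(E,\nu)$ per cell, and write $(E_\omega,\nu_\omega)$ for the pair assigned to $z(\omega)$. For $\eta\in E_\omega$, the triangle with vertices $z_l(\omega)e^{-i\eta t_l}$ still contains the disc of radius $1/32$.

Set

$$A(\omega,\eta):=128\,C_0\,(1+|c(\omega)|)\,\lambda(\eta)\,\mathbf 1_{E_\omega}(\eta).$$

Where $A>0$, the point $c\,\nu_\omega/A$ has modulus at most $1/128$. The heights of the triangle are at most $2$, so the barycentric coordinates $\beta_l$ of this point are at least $1/128$. Put $a_l:=A\beta_l$ there, and $a_l:=0$ elsewhere. Then

$$\sum_{l=1}^3a_l(\omega,\eta)\,z_l(\omega)e^{-i\eta t_l}=c(\omega)\nu_\omega(\eta). \tag{5}$$

Let $w_l:=\mathbb E_{\omega\sim p}\int a_l\,d\eta$, so that $\|w\|_1\le256\,C_0$. Equation (4) at $x=x_1$ gives $C_0\int_{E_\omega}\lambda\ge1$, and hence $w_l\ge1$.

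Let $q_l$ be the law of $\omega+\eta v/\Delta$ when $(\omega,\eta)$ has density $a_l/w_l$ with respect to $p\otimes d\eta$. By Equations (3), (5) and (4), every $x\in Z$ satisfies

$$\sum_{l=1}^3w_lk_{q_l}(x-x_l)=\operatorname{Re}\,\mathbb E_{\omega\sim p}\Big[c(\omega)e^{i\omega\cdot x}\int\nu_\omega(\eta)e^{i\eta t(x)}d\eta\Big]=f(x).$$

Now suppose that $p$ is Gaussian. The density of $(\omega,\eta)$ with respect to $p\otimes\lambda$ is $D:=a_l/(w_l\lambda)\le128\,C_0(1+|c|)$, and

$$\ln\frac{p(\omega)}{p(\omega+\eta v/\Delta)}\le\sigma^2(v\cdot\omega)^2+\frac{\sigma^2\eta^2}{\Delta^2}.$$

Compare the law of $(\omega+\eta v/\Delta,\eta)$ with $p\otimes\lambda$. The data processing inequality and $\ln D\le D$ give

$$\mathrm{KL}(q_l\|p)\le\mathbb E_{p\otimes\lambda}\Big[D\Big(D+\sigma^2(v\cdot\omega)^2+\frac{\sigma^2\eta^2}{\Delta^2}\Big)\Big].$$

The claim follows from the Cauchy–Schwarz inequality, since $\mathbb E|c|^2\le1$, $\mathbb E\,\sigma^4(v\cdot\omega)^4=3$ and $\int\eta^2\lambda=O(\rho^{-2})$. ∎

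The constant $C$ comes from an uncertainty principle and is far larger than that of Proposition 1. We have not tried to optimize it, and we assume $C\ge3$ below.

### 3.3 Selecting the Landmarks

The landmarks can be selected without looking at the labels or the kernel.

**Corollary 3.** *Every finite nonempty $X\subset\mathbb R^d$ has a subset of at most three distinct points with the following property. For every $p$ and $f\in\mathcal B_p$, some landmark predictor on these points, with $\|w\|_1\le C$, equals $f$ on $X$.*

*In particular, if $S$ has kernel margin $\gamma$, three training-point landmarks achieve margin $\gamma/C$. If repetition is allowed, they achieve margin $\gamma/4$.*

*Proof.* The case $|X|=1$ is trivial. Otherwise, choose $v$ such that $x\mapsto v\cdot x$ is injective on $X$, and let $x_1$ and $x_2$ minimize and maximize this projection. Then $X$ lies in the slab of Proposition 1.

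Let $x_3$ maximize $\operatorname{dist}(t(x),\{0,\frac12,1\})$ over $X$. If $\rho>0$, then $X\subset Z$ and Theorem 2 applies. If $\rho=0$, then $|X|\le3$. In that case, use each $x\in X$ as a landmark, with weight $f(x)\in[-1,1]$ and the positive-definite kernel $(1-2|v\cdot\delta|/\Delta)_+$. ∎

Letarte et al. (2019) analyze landmarks drawn i.i.d. from the data distribution. In that setting we obtain a guarantee on the final predictor that does not involve the margin. The proof is the classical leave-one-out argument for support vectors (Vapnik, 1998).

**Corollary 4.** *Let $L$ consist of $m$ i.i.d. points from any distribution on $\mathbb R^d$, and let $x$ be an independent point from the same distribution. There is a set $Z(L)$ with*

$$\Pr\big(x\notin Z(L)\big)\le\frac3{m+1}$$

*such that, almost surely, for every $p$ and $f\in\mathcal B_p$, some landmark predictor on $L$ with $\|w\|_1\le C$ equals $f$ on $Z(L)$.*

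*Conversely, for every $m$ there is a labeled distribution whose support has kernel margin $1/\sqrt2$, and on which the best landmark predictor on $L$ has expected classification error at least $1/(2e(m+1))$.*

*Proof.* By Fubini's theorem, we can fix $v$ such that two independent points almost surely have different projections unless they are equal. Apply the rule of Corollary 3 with this $v$. Let $Z(L)$ be the set $Z$ when $\rho>0$, and the set of points of $L$ in the remaining cases.

Among $m+1$ points, the rule selects at most three. Deleting any other point leaves the region unchanged, and the deleted point belongs to it. Exchangeability gives the bound $3/(m+1)$.

For the converse, give mass $1/(2(m+1))$ to each of the points $\pm1$, and the remaining mass to $0$. Label them by the sign of $\cos(\pi x/2-\pi/4)$. With probability at least $1/e$, every landmark equals $0$. Every landmark predictor is then even, and errs on one of $\pm1$. ∎

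## 4 LOWER BOUNDS

We now show that neither the third landmark nor the use of separate posteriors can be given up.

**Theorem 5.** *For every integer $m\ge2$ and every $\mu\in(0,1]$, there is a finite set $S\subset\mathbb Z\times\{-1,1\}$, containing both labels, with kernel margin*

$$\gamma=\frac1{4800\,m},$$

*on which no predictor of the following kinds, with landmarks among the training points, has margin $\mu$:*

*(a) two landmarks with arbitrary posteriors;*

*(b) at most $m$ landmarks with one arbitrary common posterior.*

With $m=2$, the kernel margin exceeds $10^{-4}$ however small $\mu$ is. Placing $S$ on a coordinate axis gives the same result in every dimension.

The proof surrounds the landmarks with translated copies of one random perturbation, chosen so that each copy lands on a prescribed label. Averaging the predictor over these copies then contradicts the positivity or the symmetry of the kernels. The difficulty is that a finite set has extreme points, around which no symmetric perturbation fits. We use one-sided perturbations spread over many scales, which no cosine can tell from symmetric ones.

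Several ingredients are classical. The labels are level sets of a cosine sum, like the niveau sets of Ruzsa (1991). The perturbations are Riesz products (see Zygmund, 1959). One-sided measures with an almost nonnegative cosine transform appear in the theory of van der Corput sets (Kamae and Mendès France, 1978).

### 4.1 The Training Set

Fix $m$ and $\mu$, and put $\alpha:=1/(60\sqrt m)$ and $K:=\lceil60/\mu\rceil$. All limits below are taken as an integer $r$ tends to infinity.

Let $P_1,\dots,P_r$ be the first $r$ odd primes, let $P$ be their product, and let $\theta_j:=2\pi/P_j$. Define

$$F(x):=\frac1r\sum_{j=1}^r\cos(\theta_jx),\qquad y(x):=\begin{cases}\operatorname{sign}F(x)&\text{if }|F(x)|\ge\gamma,\\0&\text{otherwise.}\end{cases}$$

Let $N:=2^{K+1}P^2$ and $n:=\lfloor e^{r/(200m)}\rfloor$. Draw a sample $X$ of $n$ independent uniform points of $\{1,\dots,N\}$, and set

$$S:=\{(x,y(x)):x\in X,\ y(x)\ne0\}.$$

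If $p$ is uniform on the $\theta_j$, then $F\in\mathcal B_p$. Thus $S$ has kernel margin $\gamma$.

Let $\mathcal A$ be the class of functions $x\mapsto\int\cos(\omega x+\beta)\,d\nu(\omega,\beta)$, where $\nu$ is a signed measure of total variation at most $1$. Define the loss

$$\ell_g(x):=|y(x)|\,\big(\mu-y(x)g(x)\big)_+.$$

By Lemma 8 of the supplementary material, for all large $r$ we can fix a sample $X$ with the following two properties.

**(P1)** For any $m$ or fewer distinct points $x_l\in X$, any signs $s_l$ and either choice of $\tau\in\{\cos,\sin\}$, there is $a\in[0,\alpha]^r$ such that

$$\frac1r\sum_{j=1}^ra_j\tau(\theta_jx_l)=4\gamma s_l\quad\text{for all }l.$$

**(P2)** Every $g\in3\mathcal A$ with $yg\ge\mu$ on $S$ satisfies $\frac1N\sum_{x=1}^N\ell_g(x)\le n^{-1/3}$.

### 4.2 Averaging Around a Landmark

Let $\varphi_M(\delta):=M^{-1}(1-|\delta|/M)_+$ for $\delta\in\mathbb Z$. This is the law of the difference of two independent uniform points of $\{1,\dots,M\}$. The mixture

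$$\varphi:=\frac1K\sum_{h=1}^K\varphi_{2^hP^2}$$

is therefore symmetric, is uniform modulo $P$, and has Fourier transform $\widehat\varphi\ge0$. It is supported on $|\delta|<N/2$.

For $\tau\in\{\cos,\sin\}$ and $a\in[-3\alpha,3\alpha]^r$, define

$$\pi^\tau_a(\delta):=\varphi(\delta)R(\delta),\qquad R(\delta):=\prod_{j=1}^r\big(1+a_j\tau(\theta_j\delta)\big).$$

By the Chinese remainder theorem, $\pi_a^\tau$ is a probability distribution under which the residues $\delta\bmod P_j$ are independent. For a uniform residue, $\cos(\theta_j\delta)$ and $\sin(\theta_j\delta)$ are centered and uncorrelated, with variance $1/2$. It follows that

$$\mathbb E_{\pi^{\cos}_a}F(x+\delta)=\frac1{2r}\sum_ja_j\cos(\theta_jx),\qquad \mathbb E_{\pi^{\sin}_a}F(x+\delta)=-\frac1{2r}\sum_ja_j\sin(\theta_jx), \tag{6}$$

and that

$$\sum_\delta\varphi(\delta)R(\delta)^2=\prod_j\big(1+a_j^2/2\big)\le e^{r/(800m)}. \tag{7}$$

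The next lemma transfers the sign of the averages in Equation (6) to any predictor that separates $S$ with margin $\mu$.

**Lemma 6.** *The following holds for all large $r$. Let $g\in3\mathcal A$ satisfy $yg\ge\mu$ on $S$. Let $x_0\in\{1,\dots,N\}$, $s\in\{-1,1\}$ and $\pi=\pi^\tau_a$. If $s\,\mathbb E_\pi F(x_0+\delta)\ge2\gamma$, then $s\,\mathbb E_\pi g(x_0+\delta)>0$.*

*Proof.* Let $u(\delta):=\mu-s\,g(x_0+\delta)$, which belongs to $4\mathcal A$. We must show that $\mathbb E_\pi u<\mu$.

Put $\pi'(\delta):=(1\pm\operatorname{sign}\delta)\,\pi(\delta)$, with the plus sign if $x_0\le N/2$ and the minus sign otherwise. Then $0\le\pi'\le2\pi$, and $x_0+\delta\in\{1,\dots,N\}$ on the support of $\pi'$. Lemma 9 of the supplementary material bounds the Fourier transform of $\pi'-\pi$ by $13/K$. Therefore

$$\mathbb E_\pi u\le\frac{52}K+\sum_\delta\pi'(\delta)u(\delta).$$

By Hoeffding's inequality, the event $y(x_0+\delta)\ne s$ has $\pi$-probability at most $e^{-r\gamma^2/2}$. It contributes at most $8e^{-r\gamma^2/2}$ to the last sum.

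Outside this event, $u(\delta)\le\ell_g(x_0+\delta)$. We have $\varphi\le1/(2P^2)$ and $\ell_g\le4$. The Cauchy–Schwarz inequality, Equation (7) and (P2) thus give

$$\Big(\sum_\delta\pi'(\delta)\,\ell_g(x_0+\delta)\Big)^2\le\frac{2e^{r/(800m)}}{P^2}\cdot4Nn^{-1/3}=2^{K+4}e^{r/(800m)}n^{-1/3}.$$

This tends to zero, because $n^{1/3}\sim e^{r/(600m)}$. Hence $\mathbb E_\pi u\le52/K+o(1)<\mu$, uniformly in $g$, $x_0$, $s$ and $\pi$. ∎

### 4.3 Proof of Theorem 5

Suppose that a predictor $g$ of either kind has margin $\mu$. If $|b|>2$, then $g$ has constant sign, and clipping $b$ to $[-2,2]$ preserves the margin. So we may assume that $g\in3\mathcal A$.

**A common posterior.** We rule out, more generally, every $g\in3\mathcal A$ of the form

$$g(x)=b+\sum_lw_l\,k(x-x_l), \tag{8}$$

where $k$ is even, the weights are nonzero, and the $x_l$ are between $1$ and $m$ distinct points of $X$. After merging equal landmarks, this covers case (b). Taking $k=0$, it also covers constant predictors, which shows that $S$ contains both labels.

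Let $a$ be given by (P1) for $\tau=\sin$ and $s_l=\operatorname{sign}w_l$. Draw $\delta$ from $\pi^{\sin}_{-a}$, so that $-\delta$ has law $\pi^{\sin}_a$. By Equation (6), $\mathbb EF(x_l\pm\delta)=\pm2\gamma s_l$. Lemma 6 then gives

$$\mathbb E\sum_lw_l\big[g(x_l+\delta)-g(x_l-\delta)\big]>0.$$

For every $\delta$, the sum inside the expectation equals

$$\sum_{l,l'}w_lw_{l'}\big[k(x_l-x_{l'}+\delta)-k(x_l-x_{l'}-\delta)\big].$$

Since $k$ is even, exchanging $l$ and $l'$ shows that this is zero, a contradiction.

**Two posteriors.** If $x_1=x_2$, then $g$ has the form (8) with one landmark and $k=w_1k_{q_1}+w_2k_{q_2}$. So assume $x_1\ne x_2$, and write $w_l=s_l|w_l|$ with $s_l\in\{-1,1\}$.

Let $a^+$ and $a^-$ be given by (P1) for $\tau=\cos$, with the signs $(s_1,s_2)$ and $(-s_1,-s_2)$ respectively. Put

$$\pi_0:=\pi^{\cos}_{a^+},\qquad \pi_1:=\pi^{\cos}_{a^++2a^-}.$$

By Equation (6), the mean of $F(x_l+\delta)$ is $2\gamma s_l$ under $\pi_0$ and $-2\gamma s_l$ under $\pi_1$. Lemma 6 gives

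$$\Gamma:=\sum_{l=1}^2s_l\big[\mathbb E_{\pi_1}g(x_l+\delta)-\mathbb E_{\pi_0}g(x_l+\delta)\big]<0.$$

We now compute $\Gamma$ directly. Expanding the product $R$ yields

$$\widehat{\pi^{\cos}_a}(\omega)=\sum_{\epsilon\in\{-1,0,1\}^r}\ \prod_{j:\,\epsilon_j\ne0}\frac{a_j}2\ \ \widehat\varphi\Big(\omega+\sum_j\epsilon_j\theta_j\Big).$$

For nonnegative $a$, this is nondecreasing in every coordinate. Thus $\widehat\pi_1\ge\widehat\pi_0$ everywhere. Both distributions are symmetric, and the intercept cancels in $\Gamma$, so

$$\Gamma=\sum_{l=1}^2|w_l|\;\mathbb E_{\omega\sim q_l}\Big[\big(\widehat\pi_1(\omega)-\widehat\pi_0(\omega)\big)\big(1+s_1s_2\cos(\omega(x_1-x_2))\big)\Big]\ge0.$$

This contradiction completes the proof. ∎

**Scope.** The theorem needs the landmarks to be training points. Indeed, $F(x)=k_p(x-0)$ is itself a predictor with one landmark, located outside $S$. The theorem therefore says nothing about landmarks placed freely in the input space, as in Gautheron et al. (2019). Its kernel also has a finite spectrum, and we make no lower-bound claim for data separated by an RBF kernel.

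## 5 CONCLUSION & PERSPECTIVES

When each training-point landmark has its own unrestricted Fourier posterior, exactly three landmarks are needed in the worst case to keep a constant fraction of the kernel margin. The representation of Letarte et al. (2019) thus escapes the dependence on the margin that governs fixed kernels. A single learned kernel does not escape it.

The exact order for a common posterior remains open. Theorem 5 gives $\Omega(1/\gamma)$. In the other direction, the kernel perceptron that updates whenever $yg(x)<1$ stops within $3/\gamma^2$ updates, which gives margin $\gamma^2/3$ with at most $3/\gamma^2$ landmarks.

The other open question is algorithmic. Once the landmarks and the signs of the weights are fixed, the predictor is linear in the measures $|w_l|q_l$, so maximizing the margin is a convex problem. For an RBF prior, the posteriors of Theorem 2 have densities with respect to the prior. Importance weights on sampled frequencies therefore recover their predictions in the limit. It would be useful to know how many frequencies are needed, and how this number falls as more landmarks are allowed.

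## A Supplementary Material

### A.1 Frequencies at Which Three Phases Surround the Origin

We use the following case of Kovrijkine (2001, Theorem 2).

> For all $\kappa,B>0$ there is a constant $C(\kappa,B)$ with this property. Suppose that a measurable set $E\subset\mathbb R$ meets every interval of length $a$ in measure at least $\kappa a$. Suppose that the Fourier transform of $H\in L^1(\mathbb R)$ is supported in a union of three intervals of length $b$, with $ab\le B$. Then $\|H\|_{L^1(\mathbb R)}\le C(\kappa,B)\,\|H\|_{L^1(E)}$.

The constant does not depend on the positions of the three intervals.

**Lemma 7.** *Let $t_1=0$, $t_2=1$ and $t_3\in[0,1]$, with $\rho=\operatorname{dist}(t_3,\{0,\frac12,1\})>0$. Let $\lambda$ be the probability density proportional to $\operatorname{sinc}^4(\rho\eta/4)$. Given unit complex numbers $z_1,z_2,z_3$, let $E$ be the set of $\eta$ for which the triangle with vertices $z_le^{-i\eta t_l}$ contains the disc of radius $1/16$ around the origin. Then there is a function $\nu$ with $|\nu|\le C_0\lambda\mathbf 1_E$, for a universal $C_0$, such that*

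$$\int\nu(\eta)e^{i\eta t}d\eta=1\quad\text{whenever }\operatorname{dist}\big(t,\{0,\tfrac12,1\}\big)\le\rho.$$

*Proof.* We first bound the density of $E$ from below. After a rotation, $z_1=1$. The second vertex equals $-1$ at the points $\eta_j=\eta_0+2\pi j$, $j\in\mathbb Z$. At $\eta_j$, the third vertex has argument $\psi_j=\psi_0-2\pi jt_3$.

Suppose that $\sin\psi_j\ge1/2$, and take $\eta=\eta_j-u$ with $u\in[\pi/24,\pi/12]$. Modulo $2\pi$, the vertices have arguments

$$0,\qquad \psi_j+t_3u\in[\pi/6,\,11\pi/12],\qquad \pi+u.$$

Every gap between consecutive vertices is at most $23\pi/24$. The origin is thus inside the triangle, at distance at least $\sin(\pi/48)>1/16$ from each side, and $\eta\in E$. If $\sin\psi_j\le-1/2$, the same holds for $\eta=\eta_j+u$.

Let $J:=\lceil1/\rho\rceil$, which is at least $4$. Over any $J$ consecutive indices,

$$\Big|\sum_je^{2i\psi_j}\Big|\le\frac1{|\sin2\pi t_3|}=\frac1{\sin2\pi\rho}\le\frac1{4\rho}\le\frac J4.$$

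So the mean of $\sin^2\psi_j$ is at least $3/8$, and at least $J/6$ of these indices satisfy $|\sin\psi_j|\ge1/2$. Every interval of length $a:=2\pi(J+1)$ therefore meets $E$ in measure at least $(J/6)(\pi/24)\ge a/360$.

Let $V$ be the space of continuous integrable functions whose Fourier transform is supported within distance $2\rho$ of $\{0,\frac12,1\}$. Kovrijkine's theorem applies with $b=4\rho$, since $ab\le12\pi$. Together with Fourier inversion, it gives a universal $C_1$ such that

$$|H(0)|\le\frac{12\rho}{2\pi}\|H\|_{L^1(\mathbb R)}\le C_1\rho\,\|H\|_{L^1(E)}\qquad\text{for all }H\in V.$$

By the Hahn–Banach theorem, there is $\chi\in L^\infty(E)$ with $|\chi|\le C_1\rho$ and $\int_EH\chi=H(0)$ for all $H\in V$.

For $t$ as in the statement, $H(\eta)=e^{i\eta t}\operatorname{sinc}^4(\rho\eta/4)$ has spectrum $[t-\rho,t+\rho]$, so it lies in $V$. Hence $\nu(\eta):=\chi(\eta)\operatorname{sinc}^4(\rho\eta/4)\mathbf 1_E(\eta)$ satisfies the required identity. The bound on $\nu$ holds because $\lambda$ is a universal multiple of $\rho\operatorname{sinc}^4(\rho\eta/4)$. ∎

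### A.2 Properties of the Random Training Set

**Lemma 8.** *For fixed $m$ and $\mu$, properties (P1) and (P2) hold with probability tending to one as $r\to\infty$.*

*Proof of (P1).* Fix $\tau$ and $m$ of the $n$ draws, denoted $x_1,\dots,x_m$. Put $u_j:=(\tau(\theta_jx_l))_{l\le m}\in\mathbb R^m$. Since $P$ divides $N$, the $mr$ entries are independent. They are centered, bounded by $1$, and have variance $1/2$.

For a unit vector $\xi$, the variable $Y_j:=\xi\cdot u_j$ is centered, with $\mathbb EY_j^2=1/2$ and $\mathbb EY_j^4\le3/4$. By Hölder's inequality,

$$\mathbb E(Y_j)_+=\tfrac12\mathbb E|Y_j|\ge\frac{(1/2)^{3/2}}{2(3/4)^{1/2}}\ge\frac15.$$

Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we get $\mathbb E\,e^{-(Y_j)_+/5}\le e^{-3/100}$. Therefore

$$\Pr\Big(\frac1r\sum_j(Y_j)_+\le\frac1{10}\Big)\le e^{-r/100}.$$

Take a union bound over the two choices of $\tau$, the at most $n^m\le e^{r/200}$ tuples, and a $1/(20\sqrt m)$-net of the unit sphere, whose size does not depend on $r$. Because $\|u_j\|\le\sqrt m$, with probability $1-o(1)$ we have

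$$\frac1r\sum_j(\xi\cdot u_j)_+\ge\frac1{20}$$

for every tuple and every unit vector $\xi$.

The left side is the support function of the compact convex set $\{\frac1r\sum_ja_ju_j:a\in[0,1]^r\}$. This set thus contains the ball of radius $1/20$, and in particular the vector $s/(20\sqrt m)$ for every sign vector $s$. Scaling by $\alpha$ gives (P1), as $\alpha/(20\sqrt m)=4\gamma$. Shorter tuples are handled by extending them to $m$ draws.

*Proof of (P2).* On the integers, we may take $\omega,\beta\in[0,2\pi)$. Round $\omega$ to a multiple of $2\pi/(Nn)$ and $\beta$ to a multiple of $2\pi/n$. This changes $\cos(\omega x+\beta)$ by at most $2\pi/n$ on $\{1,\dots,N\}$. By Massart's finite class lemma, the Rademacher complexity of $\mathcal A$ on $X$ is at most

$$\sqrt{\frac{2\ln(Nn^2)}n}+\frac{2\pi}n=O\Big(\frac r{\sqrt n}\Big),$$

where we used $\ln N=O(r^2)$, a consequence of Bertrand's postulate.

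The loss $\ell_g(x)$ is $1$-Lipschitz in $g(x)$. Symmetrization and contraction (Shalev-Shwartz and Ben-David, 2014, Chapter 26) bound its expected uniform deviation by twice the Rademacher complexity of $3\mathcal A$:

$$\mathbb E\sup_{g\in3\mathcal A}\Big[\frac1N\sum_{x=1}^N\ell_g(x)-\frac1n\sum_{x\in X}\ell_g(x)\Big]=O\Big(\frac r{\sqrt n}\Big).$$

Changing one draw changes the supremum by at most $4/n$. By McDiarmid's inequality, the supremum is at most $n^{-1/3}$ with probability $1-o(1)$. If $yg\ge\mu$ on $S$, the empirical term vanishes, which gives (P2). ∎

### A.3 One-Sided Averages

**Lemma 9.** *Let $R\ge0$ be a $P$-periodic function on $\mathbb Z$ with mean one, and let $\varphi$ be as in Section 4.2. For every $\omega\in\mathbb R$,*

$$\Big|\sum_\delta\operatorname{sign}(\delta)\,\varphi(\delta)R(\delta)e^{i\omega\delta}\Big|\le\frac{13}K.$$

*Proof.* Put

$$V_M(\eta):=\sum_\delta\operatorname{sign}(\delta)\varphi_M(\delta)e^{i\eta\delta}=2i\sum_{\delta\ge1}\varphi_M(\delta)\sin(\eta\delta).$$

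For $|\eta|\le\pi$, the inequality $|\sin u|\le|u|$ and Abel summation give

$$|V_M(\eta)|\le\min\Big(M|\eta|,\ \frac{2\pi}{M|\eta|}\Big).$$

Let $V:=\frac1K\sum_{h=1}^KV_{2^hP^2}$. Summing two geometric series shows that $|V|\le4\sqrt{2\pi}/K\le11/K$ everywhere. The second bound alone gives $|V(\eta)|\le2/(KP)$ for $\pi/P\le|\eta|\le\pi$.

Write $R(\delta)=\sum_{j=0}^{P-1}c_je^{2\pi ij\delta/P}$. Since $R$ is nonnegative with mean one, $|c_j|\le1$. The sum in the statement equals $\sum_jc_jV(\omega+2\pi j/P)$. At most one of these arguments lies at distance less than $\pi/P$ from $2\pi\mathbb Z$. That term contributes at most $11/K$, and the others contribute at most $2/K$ in total. ∎
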